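\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\gw}{\gamma_w}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\neu}{\mathrm{neu}}

\title{Distributed Learning: The Exact Number of Broadcasts\\
Needed for Optimal Sequential Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many broadcasts $K$ networked agents need in order to solve a stochastic bandit problem with the same asymptotic regret as under full communication. Madhushani and Leonard gave a protocol with $O(\log T)$ broadcasts over $T$ steps. Later protocols with optimal logarithmic regret removed the dependence on $T$, but their cost bounds grow with the number of options and with the inverse reward gap. We prove that $\gw+\delta$ expected broadcasts suffice over an infinite horizon, where $\gw$ is the weakly connected domination number of the network and $\delta>0$ is arbitrary. On a complete graph $\gw=1$. Every agent pays a $1/K$ share of the Lai--Robbins regret. We also prove that $\gw$ is exactly optimal, on every connected graph, among protocols that treat the options symmetrically. Without symmetry the optimum is at least $\lceil\gw/2\rceil$, with equality for two options. In both exact cases we determine the best regret constant for every smaller budget as well.
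\end{abstract}

\section{Introduction}

When bandwidth or energy is scarce, a group of learners cannot pool everything it observes. Clinics that compare the same treatments are one example, and battery-powered sensors that compare the same settings are another. Each unit could learn alone, but then the group pays for the same exploration many times. Our aim is to find the least amount of communication that removes this duplication.

We work in the bandit framework of \citet{ML20}. Each of $K$ agents repeatedly chooses among the same $N$ options. An agent may broadcast to its neighbors in a graph, and each broadcast costs one unit. Their agents broadcast a reward whenever it comes from an exploring action. Their main result \cite[Lemma 1]{ML20} bounds the expected cost of this rule by $O(\log T)$, and their simulations indicate that its regret has the same order as under full communication.

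We show that rewards never have to be sent. Each agent can guess the best option at a price that does not grow with $T$. The $\log T$ term in the regret is the price of checking that guess until the chance of an unnoticed mistake is about $1/T$. If all agents hold the same guess, they can divide the checking. An agent that does a $1/K$ share overlooks a mistake with probability about $T^{-1/K}$. The agents sample independently, so they all overlook it with probability about
\[
\bigl(T^{-1/K}\bigr)^K=1/T .
\]
An agent that finds nothing wrong stays silent. Apart from rare alarms, communication is therefore needed only to confirm that the guesses agree. Our lower bounds show that the cost of this confirmation cannot be avoided.

\paragraph{Key Contributions}
Let $\gw$ be the size of a smallest set of agents whose incident edges connect the whole network.
\begin{itemize}
\item We give a protocol with at most $\gw+\delta$ expected broadcasts, whatever the horizon, the number of options and the reward gaps. It does not use the horizon, and it attains the Lai--Robbins constant, divided equally among the agents (Theorem~\ref{thm:upper}).
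\item We prove matching lower bounds on every connected graph. The optimal cost is $\gw$ for protocols that treat the options symmetrically. For unrestricted protocols it is $\lceil\gw/2\rceil$ when $N=2$, and we determine it within a factor of two for all $N$ (Theorem~\ref{thm:cost}).
\item For smaller budgets, we identify the best regret constant as a count of connected components (Theorem~\ref{thm:tradeoff}).
\end{itemize}

\paragraph{Related Work}
Write $\Delta$ for the smallest reward gap. \citet{ML21} prove logarithmic regret bounds for explore-based communication, still at cost $O(\log T)$. Gossip protocols \cite{Chawla20,Newton21} exchange recommended options, and their message count grows with $T$. UCB-TCOM \cite{WangX23} has order-optimal individual regret with $O(NK\log\log T)$ messages.

Two results are closest to ours. DPE2 \cite{WangP20} has asymptotically optimal group regret with finite expected communication, of order $N^2K^2\Delta^{-2}$ according to \cite[Table 1]{Yang23}. Its leader does all the exploring. DoE-bandit \cite{Yang23} has individual regret that is optimal up to a constant factor, with $O(NK\log(1/\Delta))$ messages on a complete graph. If messages are counted separately on each link, our protocol needs only $K-1+\delta$ of them, and it attains the exact constant for every agent. For the different goal of near-minimax regret with a known horizon, DEMAB \cite{WangY20} has cost $O(K\log(NK))$ in a server model. That paper also proves an $\Omega(K)$ lower bound, and its variant with logarithmic regret costs $O(K\log T)$. We know of no earlier exact determination of the communication cost on general graphs.

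Several of our ingredients come from earlier work. Weakly connected domination is studied by \citet{Dunbar97}. \citet{KV21} show that nodes can test equality of their inputs, with a fixed set of nodes broadcasting their whole inputs, exactly when that set is weakly connected dominating; see also \cite{ER25}. Our agreement check is this test. Our lower bound combines the cut-and-paste argument for equality testing \cite{AES17,KV21} with the change of measure of \citet{LR85} and with Ramsey's theorem. The link between the exploration rate of UCB \cite{Auer02} and the polynomial tail of its regret is due to \citet{AMS09} and \citet{FG21}. Our guessing phase uses a standard stopping rule \cite{EMM06}. Guessing and then verifying appears in \cite{Karnin16}, and silence as a signal is studied in \cite{DFO10}.

\section{Methodology}

\subsection{Problem Formulation}

There are $K\ge1$ agents and $N\ge2$ options. Rewards of option $i$ have mean $\mu_i$ and are sub-Gaussian with variance proxy $\sigma_i^2>0$. The agents are the vertices of a connected undirected graph $G=(\mathcal V,\mathcal E)$.

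\begin{assumption}
Rewards are independent across agents, options and samples.
\end{assumption}
\begin{assumption}
The agents know $G$ and $\sigma_1,\dots,\sigma_N$.
\end{assumption}
\begin{assumption}
A unique option $i^*$ has the largest mean.
\end{assumption}

Put $\Delta_i=\mu_{i^*}-\mu_i$, $\Delta=\min_{i\ne i^*}\Delta_i$, $\Delta_{\max}=\max_i\Delta_i$ and $\sigma=\max_i\sigma_i$. In a \emph{Gaussian instance}, option $i$ has law $\mathcal N(\mu_i,\sigma_i^2)$. We identify such an instance with its vector of means $\mu$.

At each step $t=1,2,\dots$, every agent chooses an option and observes its reward. It may then broadcast one message, which reaches all its neighbors at the end of the step. A \emph{protocol} specifies these decisions as measurable functions of the time, the agent's own rewards, the messages it received in earlier steps (with their senders and times), and a private random seed. The seeds are independent. Our lower bounds allow messages of any length and allow the protocol to depend on the horizon $T$. Our algorithm is deterministic, does not use $T$, and sends messages of $\lceil\log_2(N+1)\rceil$ bits.

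For $U\subseteq\mathcal V$, let $G_U$ be the graph on all of $\mathcal V$ that keeps the edges with at least one endpoint in $U$. Let $c(U)$ be its number of components, counting isolated vertices. Define
\[
\gw=\min\{|U|:c(U)=1\},\qquad \kappa(b)=\min\{c(U):|U|\le b\}.
\]
For $K\ge2$, $\gw$ is the weakly connected domination number of $G$. It equals $1$ on a complete graph. On a path, $\gw=\lfloor K/2\rfloor$ and $\kappa(b)=\max\{1,K-2b\}$.

\subsection{Our Algorithm}

The algorithm takes a parameter $\delta\in(0,1]$ and a set $S$ of \emph{speakers} with $c(S)=1$. Each speaker $j$ has a \emph{default} $d_j\in\{0,1,\dots,N\}$, known to all agents. The default is the option that $j$ reports by staying silent, and $d_j=0$ means that it has none. Set
\[
x=\log\frac{8NK^2}{\delta},\qquad g(s)=\log s+2\log(1+\log s),\qquad f(s)=x+\frac{g(s)}{K},
\]
\[
\ell(n)=\log\bigl(n(n+1)\bigr),\qquad C_i(n,y)=\sigma_i\sqrt{\frac{2(y+\ell(n))}{n}} .
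\]
The agents work in common \emph{epochs}. When an epoch starts they discard all data and restart a local clock $s=1,2,\dots$. Within an epoch, $n_i$ and $\hmu_i$ denote the current number and average of an agent's own samples of option $i$.

\begin{definition}[\textbf{Sampling Rule}]\label{def:sample}
In each epoch, agent $k$ goes through two phases.

\emph{Guessing.} The agent samples the options in cycles, each option once per cycle. It stops after the first cycle $n$ at which some option $a$ satisfies
\[
\hmu_a-2C_a(n,x)>\hmu_i+2C_i(n,x)\qquad\text{for all }i\ne a .
\]
This option is its \emph{guess} $a_k$, made at local time $\tau_k=Nn$.

\emph{Checking.} At times $\tau_k+1,\tau_k+3,\dots$ the agent samples $a_k$. The times $s=\tau_k+2,\tau_k+4,\dots$ are its \emph{index steps}. At these it samples the first option that maximizes
\[
Q_i=\hmu_i+C_i\bigl(n_i,f(s)\bigr).
\]
\end{definition}

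The factor $1/K$ in $f$ divides the exploration among the agents. The alternation ensures that $n_{a_k}\ge n_i$ for all $i$ throughout the checking phase.

\begin{definition}[\textbf{Communication Rule}]\label{def:comm}
\emph{Announcements.} A speaker $j$ broadcasts $a_j$ at time $\tau_j$, unless $a_j=d_j$.

\emph{Objections.} At the end of each step $s\ge\tau_k$, after receiving messages, agent $k$ \emph{objects} if one of the following holds:
\begin{itemize}
\item[(O1)] $\hmu_i-C_i(n_i,x)>\hmu_{a_k}+C_{a_k}(n_{a_k},x)$ for some option $i$;
\item[(O2)] a neighbor has announced an option other than $a_k$ in this epoch;
\item[(O3)] $s=32\tau_k$, and some neighbor $j\in S$ with $d_j\ne a_k$ has made no announcement in this epoch.
\end{itemize}

\emph{Alarms.} The local clock is divided into blocks of $K$ steps. An agent that objects broadcasts an alarm at the first step of the next block, unless the epoch has ended by then. An agent that hears an alarm, and has not sent one in this epoch, broadcasts an alarm at the next step. An alarm replaces any announcement due at the same step. An agent that has sent an alarm starts a new epoch when the current block ends.
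\end{definition}

The diameter of $G$ is at most $K-1$. Hence every agent sends exactly one alarm in the block that follows the first objection, and all agents restart together.

\section{Results}

Let $n_i^k(T)$ be the number of times agent $k$ samples option $i$ in the first $T$ steps overall. The individual regret, the group regret and the Lai--Robbins constant are
\[
R^k(T)=\sum_i\Delta_i\,n_i^k(T),\qquad R(T)=\sum_kR^k(T),\qquad
\Lambda(\mu)=\sum_{i\ne i^*}\frac{2\sigma_i^2}{\Delta_i}.
\]

\paragraph{Communication Cost}
As in \cite{ML20}, $L(T)$ is the total number of broadcasts made by the group in the first $T$ steps. We write $L(\infty)$ for the total over all time.

\begin{theorem}\label{thm:upper}
Suppose the agents follow Definitions~\ref{def:sample} and~\ref{def:comm}, and let $b^*=|\{j\in S:d_j\ne i^*\}|$. On every sub-Gaussian instance the following hold.
\begin{itemize}
\item[(a)] $\E L(\infty)\le b^*+\delta$ and $\P(L(\infty)=b^*)\ge1-\delta$. In particular, a smallest set $S$ gives
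\[
\E L(T)\le\gw+\delta\qquad\text{for all }T.
\]
\item[(b)] Every agent $k$ satisfies $\displaystyle\limsup_{T\to\infty}\frac{\E R^k(T)}{\log T}\le\frac{\Lambda(\mu)}{K}$.
\item[(c)] For all $k$, $T\ge1$ and $\varepsilon\in(0,1]$, with $H=1+72\sigma^2/(\varepsilon\Delta)^2$,
\[
\E R^k(T)\le(1+\delta)(1+3\varepsilon)\frac{\Lambda(\mu)}{K}\,g(T)+175\,\Delta_{\max}NH\log\frac{20NKH}{\delta}.
\]
\end{itemize}
\end{theorem}

Appendix~\ref{app:cost} proves (a), and Appendix~\ref{app:regret} proves (b) and (c). The simulations in \cite{ML20} use $100$ agents on a complete graph. With $\delta=0.01$, that entire group makes at most $1.01$ expected broadcasts over all time. If each use of a link is charged separately, we run the algorithm on a spanning tree with one side of its bipartition as $S$. The expected number of link messages is then at most $K-1+\delta$ (Appendix~\ref{app:cost}).

\paragraph{Optimality}
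Define the \emph{regret ratio} and the \emph{cost} of a protocol by
\[
r=\sup_\mu\limsup_{T\to\infty}\frac{\E_\mu R(T)}{\Lambda(\mu)\log T},\qquad
\beta=\sup_\mu\limsup_{T\to\infty}\E_\mu L(T),
\]
where both suprema run over Gaussian instances. The Lai--Robbins bound, recovered in \eqref{eq:LR} below, gives $r\ge1$ even under full communication. Let $L^*$ be the infimum of $\beta$ over all protocols with $r=1$.

Let $\mathcal S_T$ be the set of agents that broadcast at least once by time $T$. When $\sigma_1=\dots=\sigma_N$, call a protocol \emph{neutral} if, for every $T$, permuting the means of a Gaussian instance leaves the law of $\mathcal S_T$ unchanged. Any protocol that ignores the names of the options is neutral. This includes the protocol of \cite{ML20}, and ours without defaults. Let $L^*_{\neu}$ be the infimum of $\beta$ over neutral protocols with $r=1$. Only the statements about neutral protocols assume equal variances.

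\begin{theorem}\label{thm:cost}
For every connected graph and every $N\ge2$:
\begin{itemize}
\item[(a)] $L^*_{\neu}=\gw$.
\item[(b)] $\lceil\gw/2\rceil\le L^*\le\lceil(1-1/N)\gw\rceil$. In particular, $L^*=\lceil\gw/2\rceil$ when $N=2$, and $L^*=1$ for all $N$ on a complete graph with $K\ge2$.
\item[(c)] If $G$ is a tree, then $L^*\ge(1-1/N)\gw-(N-1)(N-2)/6$.
\end{itemize}
\end{theorem}

Part (b) shows that (a) is false without neutrality. Part (c) shows that the factor $1-1/N$ in (b) cannot be lowered in general.

\paragraph{Smaller Budgets}
Fix an integer $b\ge0$ and $\delta\in(0,1)$. Let $r^*(b,\delta)$ be the infimum of $r$ over protocols that satisfy $\limsup_T\P_\mu(L(T)>b)\le\delta$ on every Gaussian instance. Define $r^*_{\neu}(b,\delta)$ in the same way for neutral protocols.

\begin{theorem}\label{thm:tradeoff}
For every connected graph and every $N\ge2$,
\[
(1-\delta)\kappa(b)\le r^*_{\neu}(b,\delta)\le\kappa(b),\qquad
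(1-\delta)\kappa(2b)\le r^*(b,\delta)\le\kappa(b).
\]
If $N=2$, then also $r^*(b,\delta)\le\kappa(2b)$.
\end{theorem}

As $\delta\to0$, the best ratio therefore tends to $\kappa(b)$ for neutral protocols, and to $\kappa(2b)$ for unrestricted protocols with two options. The group pays the Lai--Robbins regret once for each component that its speakers leave. Theorems~\ref{thm:cost} and~\ref{thm:tradeoff} are proved in Appendix~\ref{app:lower}.

\section{Discussion and Conclusion}

The communication needed for asymptotically optimal regret is governed by the weakly connected domination number of the network. It stays bounded as the horizon grows, as options are added, and as the gaps shrink.

The results have three limits. First, regret optimality is asymptotic in $T$. The additive term in Theorem~\ref{thm:upper}(c) is paid by each agent and grows like $\Delta^{-2}$, up to a logarithm. Protocols that pool samples, such as \cite{Yang23,WangY20}, can therefore have smaller regret at short horizons, and we claim no minimax guarantee. Second, for unrestricted protocols with $N\ge3$ on a general graph, we determine $L^*$ only within a factor of two. Third, the model has synchronous, lossless links and no shared randomness. Because our protocol reads silence as information, finding the optimal cost on unreliable links is a natural next question.

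\appendix

\section{Expected Communication Cost}\label{app:cost}

Give each epoch its own independent table of rewards, with one infinite sequence for each agent and option. Fix one epoch. Its \emph{free run} is the process in which the agents sample and announce forever, with no alarms and no restart. We define all guesses $a_k$ and times $\tau_k$ through the free run. Let $\rho\le\infty$ be the time of the first objection in the free run, and let $D$ be the length of the actual epoch. The sampling rule ignores messages, so the actual samples are those of the free run up to time $D$. Moreover $\rho\le D\le\rho+2K$.

Let $\hmu^k_{i,n}$ be the average of the first $n$ table entries for agent $k$ and option $i$. Define
\[
Z^k=\sup_{i,n}\left\{\frac{n(\hmu^k_{i,n}-\mu_i)^2}{2\sigma_i^2}-\ell(n)\right\},\qquad
Y=\max\{x,Z^1,\dots,Z^K\}.
\]
The variables $Z^k$ are independent, and
\begin{equation}\label{eq:conf}
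|\hmu^k_{i,n}-\mu_i|\le C_i(n,y)\qquad\text{for all $i,n$ and all }y\ge\max\{Z^k,0\}.
\end{equation}
The sub-Gaussian tail bound and $\sum_ne^{-\ell(n)}=1$ give
\begin{equation}\label{eq:tail}
\P(Z^k>y)\le2Ne^{-y}\qquad(y\ge0).
\end{equation}
Call the epoch \emph{good} if $Y=x$, and \emph{bad} otherwise. By \eqref{eq:tail}, it is bad with probability at most
\[
p=2NKe^{-x}=\frac{\delta}{4K}\le\frac14.
\]

We need two facts about the radii. First, $C_i(n,y)$ decreases in $n$ for $y\ge x$. Indeed, the derivative of $(y+\ell(n))/n$ has the sign of $1+\frac{n}{n+1}-y-\ell(n)$, and $x\ge\log16>2$. Second, $x+\ell(n)\ge\log32$ and $\ell(32n)\le\ell(n)+2\log32$. Hence $x+\ell(32n)\le3(x+\ell(n))$, and since $3/32<1/9$,
\begin{equation}\label{eq:third}
C_i(32n,x)\le C_i(n,x)/3 .
\end{equation}

\begin{lemma}\label{lem:good}
In a good epoch every guess is $i^*$, no agent ever objects, and exactly $b^*$ broadcasts are made.
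\end{lemma}

\begin{proof}
We use \eqref{eq:conf} with $y=x$. The radii tend to zero, so every agent makes a guess. If agent $k$ guesses $a$ after cycle $n$, then
\[
\mu_a-\mu_i>C_a(n,x)+C_i(n,x)\qquad\text{for all }i\ne a.
\]
Thus $a=i^*$. By \eqref{eq:third}, we also get $\Delta_i>3C_{i^*}(32n,x)+3C_i(32n,x)$ for all $i\ne i^*$. Any agent that reaches cycle $32n$ therefore meets the stopping condition there. So $\tau_j\le32\tau_k$ for all $j$ and $k$.

It follows that the speakers with $d_j\ne i^*$ announce $i^*$ before any deadline in (O3) has passed, and that nobody else announces. This excludes (O2) and (O3). Finally, (O1) would imply $\mu_i>\mu_{i^*}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
A good epoch never ends, so at most one is started. Epoch $e$ is started and bad only if the first $e$ tables are all bad. This has probability at most $p^e$. Any epoch has at most $K$ announcements and $K$ alarms. Hence
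\[
\E L(\infty)\le b^*+\frac{2Kp}{1-p}\le b^*+\delta .
\]
If the first epoch is good, which has probability at least $1-p$, then $L(\infty)=b^*$.
\end{proof}

For the count of link messages, take a spanning tree and let $S$ be one side of its bipartition. Each tree edge has exactly one endpoint in $S$. A good epoch then uses at most $K-1$ link messages, and a bad epoch at most $3(K-1)$. The expected total is at most $K-1+3Kp/(1-p)\le K-1+\delta$.

\section{Expected Regret}\label{app:regret}

Fix $\varepsilon\in(0,1]$ and let $H$ be as in Theorem~\ref{thm:upper}(c). Put
\[
\bar C(n,y)=\max_iC_i(n,y),\qquad m(y)=2H\bigl(y+2\log(4H)\bigr).
\]
For $y\ge x$ we have $m(y)\ge1$ and
\begin{equation}\label{eq:count}
\bar C(n,y)\ge\varepsilon\Delta/6\quad\Longrightarrow\quad n+1\le m(y).
\end{equation}
To see this, note that the hypothesis gives $n\le H(y+\ell(n))\le Hy+2H\log(n+1)$. Apply the inequality
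\begin{equation}\label{eq:log}
\log z\le z/h+\log h-1\qquad(z,h>0)
\end{equation}
with $z=n+1$ and $h=4H$. This yields $n\le m(y)+1-4H$, and \eqref{eq:count} follows because $H\ge1$.

If an agent does not stop after cycle $n$, then $i^*$ fails the stopping condition. By \eqref{eq:conf}, this forces $\Delta\le6\bar C(n,Y)$. So \eqref{eq:count} bounds the number of cycles by $m(Y)$, and
\begin{equation}\label{eq:tau}
\tau_k\le Nm(Y)\qquad\text{for every }k .
\end{equation}

\begin{lemma}\label{lem:right}
Suppose $a_k=i^*$, and let $i\ne i^*$. In the first $s$ steps of the free run, the number of times agent $k$ samples $i$ is at most
\[
(1+3\varepsilon)\frac{2\sigma_i^2\,g(s)}{K\Delta_i^2}+m(Y).
\]
\end{lemma}

\begin{proof}
The guessing phase leaves the count at most $m(Y)$. Suppose that $i$ is chosen at an index step $s'\le s$, and that its count just before that step is $n$. Since $n_{i^*}\ge n$,
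\[
\mu_{i^*}-\bar C(n,Y)\le Q_{i^*}\le Q_i\le\mu_i+\bar C(n,Y)+C_i\bigl(n,f(s)\bigr).
\]
The square root is subadditive, so $C_i(n,f(s))\le\bar C(n,Y)+\sigma_i\sqrt{2g(s)/(Kn)}$. Therefore
\[
\Delta_i\le3\bar C(n,Y)+\sigma_i\sqrt{\frac{2g(s)}{Kn}} .
\]
If $\bar C(n,Y)\ge\varepsilon\Delta/6$, then $n+1\le m(Y)$ by \eqref{eq:count}. Otherwise
\[
n\le(1-\varepsilon/2)^{-2}\frac{2\sigma_i^2g(s)}{K\Delta_i^2}\le(1+3\varepsilon)\frac{2\sigma_i^2g(s)}{K\Delta_i^2}.
\]
In both cases the new count $n+1$ obeys the stated bound.
\end{proof}

Next we show that an epoch with a wrong guess ends quickly. Define
\[
s_0=\min\Bigl\{s\ge1:f(s)\ge\min_kZ^k\Bigr\},\qquad
\Gamma=2s_0+32Nm(Y)+2K\,\I_{\{Y>x\}} .
\]
The independence of the agents enters here. By \eqref{eq:tail},
\[
\P(s_0>s)\le\bigl(2Ne^{-f(s)}\bigr)^K\le e^{-g(s)}=\frac{1}{s(1+\log s)^2}.
\]
The sum of the right side over $s\ge1$ is at most $2$, so $\E s_0\le3$. Also $\E Y\le x+\int_x^\infty2NKe^{-y}\,dy\le x+1$, and $2Kp\le1$. Since $m$ is affine and increasing,
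\begin{equation}\label{eq:Gamma}
\E\Gamma\le7+32Nm(x+1)\le130\,NH\log\frac{20NKH}{\delta}.
\end{equation}

\begin{lemma}\label{lem:wrong}
If some guess differs from $i^*$, then $D\le\Gamma$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:good} we have $Y>x$. It is therefore enough to show that $\rho\le2s_0+32Nm(Y)$.

\emph{Case 1: the guesses are not all equal.} Since $G_S$ is connected, there is an edge $\{j,k\}$ with $j\in S$ and $a_j\ne a_k$. If $a_j\ne d_j$, then $j$ announces, and $k$ objects through (O2) by time $\max\{\tau_j,\tau_k\}$. If $a_j=d_j$, then $j$ never announces and $d_j\ne a_k$. So $k$ objects through (O3) at time $32\tau_k$. In both cases \eqref{eq:tau} gives $\rho\le32Nm(Y)$.

\emph{Case 2: all guesses equal some $a\ne i^*$.} Let $k$ minimize $Z^k$, and fix a positive integer $s\le\rho$. Consider an index step $s'$ of agent $k$ with $\max\{s_0,\tau_k\}<s'\le s$. Let $i$ be the chosen option and $n$ its count just before the step. We have $f(s)\ge f(s')\ge\max\{x,Z^k\}$, so \eqref{eq:conf} holds for agent $k$ at both levels $f(s')$ and $f(s)$.
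\begin{itemize}
\item If $i\ne i^*$, then $\mu_{i^*}\le Q_{i^*}\le Q_i\le\mu_i+2\bar C(n,f(s))$.
\item If $i=i^*$, we use that (O1) did not hold at time $s'-1<\rho$. This says that $\hmu_{i^*}-C_{i^*}(n,x)\le\hmu_a+C_a(n_a,x)$. Since $n_a\ge n$, it gives $\Delta_a\le4\bar C(n,f(s))$.
\end{itemize}
In both cases $n+1\le m(f(s))$ by \eqref{eq:count}. Each option is thus chosen at no more than $m(f(s))$ of these index steps. Every second step after $\tau_k$ is an index step, so
\[
s\le s_0+\tau_k+2Nm(f(s))+1 .
\]
We have $g(s)\le3\log s$, and hence $m(f(s))\le m(Y)+6H\log s$. Using \eqref{eq:tau}, and then \eqref{eq:log} with $h=24NH$,
\[
s\le s_0+3Nm(Y)+12NH\log s+1\le s_0+3Nm(Y)+\frac s2+12NH\log(24NH).
\]
Finally, $\log(24NH)\le x+2\log(4H)$, so the last term is at most $6Nm(Y)$. Thus $s\le2s_0+18Nm(Y)$. This holds for every integer $s\le\rho$, so $\rho$ obeys the same bound.
\end{proof}

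\begin{proof}[Proof of Theorem~\ref{thm:upper}(b) and (c)]
In the first $\min\{D,T\}$ steps of an epoch, the regret of agent $k$ is at most
\[
(1+3\varepsilon)\frac{\Lambda(\mu)}{K}\,g(\min\{D,T\})+\Delta_{\max}\Gamma .
\]
This follows from Lemma~\ref{lem:right} if all guesses are $i^*$, and from Lemma~\ref{lem:wrong} otherwise. Let $q=\P(D<\infty)$. By Lemma~\ref{lem:good}, $q\le p$. Epoch $e$ is started with probability $q^{e-1}$, independently of its own table. Summing over epochs gives
\begin{equation}\label{eq:renewal}
\E R^k(T)\le\frac1{1-q}\left[(1+3\varepsilon)\frac{\Lambda(\mu)}{K}\,\E g(\min\{D,T\})+\Delta_{\max}\E\Gamma\right].
\end{equation}
Part (c) follows from \eqref{eq:Gamma}, the monotonicity of $g$, and $1/(1-q)\le\min\{1+\delta,4/3\}$.

For (b), the ratio $g(\min\{D,T\})/\log T$ lies in $[0,3]$ for $T\ge2$ and converges to $\I_{\{D=\infty\}}$. By dominated convergence its expectation tends to $1-q$. This cancels the factor $1/(1-q)$ in \eqref{eq:renewal}, so the upper limit in (b) is at most $(1+3\varepsilon)\Lambda(\mu)/K$. The algorithm does not depend on $\varepsilon$, and we let $\varepsilon\to0$.
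\end{proof}

\section{Optimality of the Communication Cost}\label{app:lower}

All instances in this appendix are Gaussian. We write $n_i(T)=\sum_kn_i^k(T)$.

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:cost} and~\ref{thm:tradeoff}]
With equal variances and no defaults, our protocol is neutral. Indeed, guesses are made only at the ends of cycles, and ties between indices have probability zero. Permuting the options in the reward tables therefore almost surely preserves the sender and time of every broadcast. Theorem~\ref{thm:upper} with $|S|=\gw$ and $\delta\to0$ gives $L^*_{\neu}\le\gw$.

If we instead spread the defaults as evenly as possible over the $N$ options, then on every instance
\[
b^*\le\gw-\lfloor\gw/N\rfloor=\lceil(1-1/N)\gw\rceil .
\]
This gives the upper bound on $L^*$.

For Theorem~\ref{thm:tradeoff}, choose $S$ with $|S|\le b$ and $c(S)=\kappa(b)$. Run the protocol separately on each component $A$ of $G_S$. Use $|A|$ as the number of agents, $S\cap A$ as the speakers, no defaults, and parameter $\delta/K$. Messages on edges outside $G_S$ are ignored. By Theorem~\ref{thm:upper}, each component has expected regret at most $(\Lambda(\mu)+o(1))\log T$. With probability at least $1-\delta$, the group makes at most $b$ broadcasts. When $N=2$, take $|S|\le2b$ with $c(S)=\kappa(2b)$, and split the defaults evenly between the two options. Then at most $b$ speakers have $d_j\ne i^*$, and the same argument applies.
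\end{proof}

For the lower bounds, fix a protocol with $r<\infty$, so that its expected regret is $O(\log T)$ on every instance. Fix also a countable family of instances. By diagonal extraction, any sequence of horizons tending to infinity has a subsequence along which
\[
\P_\mu(\mathcal S_T=U)\longrightarrow p_\mu(U)
\]
for every $\mu$ in the family and every $U\subseteq\mathcal V$. We take limits along such a subsequence. Each $p_\mu$ is a probability distribution. Call $U$ \emph{possible} for $\mu$ if $p_\mu(U)>0$. Since $|\mathcal S_T|\le L(T)$,
\begin{equation}\label{eq:size}
\sum_Up_\mu(U)\,|U|\le\beta .
\end{equation}

\begin{lemma}\label{lem:cut}
Let $\mu$ and $\nu$ belong to the family, and let $a$ be the optimal option of $\mu$. Suppose that $\nu_a=\mu_a$ and that $a$ is not optimal for $\nu$. Put $\kl_i=(\mu_i-\nu_i)^2/(2\sigma_i^2)$. Then
\[
\liminf_T\frac{\sum_i\kl_i\,\E_\mu n_i(T)}{\log T}\ \ge\ \sum_Up_\mu(U)\max_{W\text{ possible for }\nu}c(U\cup W).
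\]
\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1)$, a set $U$ possible for $\mu$, a set $W$ possible for $\nu$, and a component $A$ of $G_{U\cup W}$. Let $B=\mathcal V\setminus A$, which may be empty. Let $\partial$ be the set of endpoints of the edges of $G$ between $A$ and $B$. None of these edges lies in $G_{U\cup W}$, so $\partial$ is disjoint from $U\cup W$.

\emph{Step 1: separating the two sides.} Give each agent its own seed and reward table. In the \emph{isolated run} of $A$, the agents of $A$ follow the protocol for $T$ steps as if all agents of $B$ were silent. This run depends only on the seeds and tables of $A$. Let $\mathcal Q_A$ be the event that no agent of $A\cap\partial$ broadcasts in it. Define the isolated run of $B$ and the event $\mathcal Q_B$ in the same way.

By induction on time, the choices, rewards and broadcasts of the actual run agree with those of the two isolated runs, up to and including the first step at which an agent of $\partial$ broadcasts. Hence
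\[
\{\mathcal S_T\cap\partial=\emptyset\}=\mathcal Q_A\cap\mathcal Q_B,
\]
and on this event the runs agree for all $T$ steps. In particular $\P_\nu(\mathcal Q_B)\ge\P_\nu(\mathcal S_T=W)$, and the right side tends to $p_\nu(W)>0$.

\emph{Step 2: an event that is rare under $\nu$.} Let $\tilde n_i$ be the total number of samples of option $i$ in the isolated run of $A$. Define
\[
F=\mathcal Q_A\cap\{\tilde n_a\ge T/2\}\cap\Bigl\{\sum_i\kl_i\,\tilde n_i\le(1-\varepsilon)\log T\Bigr\}.
\]
The events $F$ and $\mathcal Q_B$ are independent. On their intersection, the actual run samples $a$ at least $T/2$ times. Therefore
\[
\E_\nu R(T)\ge\Bigl(\max_i\nu_i-\nu_a\Bigr)\frac T2\,\P_\nu(F)\,\P_\nu(\mathcal Q_B).
\]
It follows that $\P_\nu(F)=O(T^{-1}\log T)$.

\emph{Step 3: change of measure.} Let $J$ be the log-likelihood ratio of $\mu$ to $\nu$ for the rewards observed in the isolated run of $A$. The event $F$ is determined by those rewards and the seeds of $A$. Hence
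\[
\P_\mu\bigl(F,\ J\le(1-\varepsilon/2)\log T\bigr)\le T^{1-\varepsilon/2}\,\P_\nu(F)\longrightarrow0 .
\]
Under $\mu$, the log-likelihood ratio of one table entry for option $i$ has mean $\kl_i$ and variance $2\kl_i$. Thus $J-\sum_i\kl_i\tilde n_i$ is a sum of at most $KN$ centered random walks, one for each agent of $A$ and each option with $\kl_i>0$. On $F$, each walk for option $i$ is evaluated at an index of at most $(\log T)/\kl_i$. By Kolmogorov's maximal inequality, the probability that it exceeds $\varepsilon\log T/(2KN)$ within that range is at most $8K^2N^2/(\varepsilon^2\log T)$. So $\P_\mu(F,\ J>(1-\varepsilon/2)\log T)\to0$ as well, and $\P_\mu(F)\to0$.

\emph{Step 4: adding the components.} On $\{\mathcal S_T=U\}$, the event $\mathcal Q_A$ holds and $\tilde n_i=\sum_{k\in A}n_i^k(T)$. Markov's inequality, applied to $R(T)$, gives $\P_\mu(\sum_{k\in A}n_a^k(T)<T/2)\to0$. Together with Step 3, this shows that
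\[
\P_\mu\Bigl(\mathcal S_T=U,\ \sum_{k\in A}\sum_i\kl_i\,n_i^k(T)\le(1-\varepsilon)\log T\Bigr)\longrightarrow0 .
\]
This holds for each of the $c(U\cup W)$ disjoint components $A$. Hence
\[
\E_\mu\Bigl[\I_{\{\mathcal S_T=U\}}\sum_i\kl_i\,n_i(T)\Bigr]\ge\bigl(p_\mu(U)-o(1)\bigr)\,c(U\cup W)\,(1-\varepsilon)\log T .
\]
Choose the best $W$ for each $U$, sum over $U$, and let $\varepsilon\to0$.
\end{proof}

As a first use of Lemma~\ref{lem:cut}, obtain $\nu$ by raising a single mean $\mu_i$ just above $\mu_{i^*}$, and use only $c\ge1$. The extraction can start from any sequence of horizons, so we recover the bound of \cite{LR85}:
\begin{equation}\label{eq:LR}
\liminf_{T\to\infty}\frac{\E_\mu n_i(T)}{\log T}\ge\frac{2\sigma_i^2}{\Delta_i^2}\qquad(i\ne i^*).
\end{equation}
The right sides, weighted by $\Delta_i$, sum to $\Lambda(\mu)$. So $r\ge1$. If $r=1$, each ratio in \eqref{eq:LR} converges to its lower bound.

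\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:cost}(a), (b) and Theorem~\ref{thm:tradeoff}]
Fix $\theta\in(0,1/2)$ and put $y_u=-\theta^u$ for integers $u\ge1$. We use the family
\[
\mu^{uv}=(y_u,y_v,-1,\dots,-1),\qquad u\ne v .
\]
For $u<v<w$, the pair $\mu=\mu^{uv}$, $\nu=\mu^{wv}$ satisfies the hypotheses of Lemma~\ref{lem:cut} with $a=2$. The two instances differ only in option $1$. Under $\mu$ we have $(1-\theta)\theta^u\le\Delta_1\le\theta$, and $\Delta_i\ge1/2$ for $i\ge3$. Also $0<\nu_1-\mu_1\le\theta^u$. Thus
\[
\kl_1\le\frac{\Delta_1^2}{2\sigma_1^2(1-\theta)^2},\qquad
\Lambda(\mu)\le\frac{2\sigma_1^2}{\Delta_1}\Bigl(1+\frac{2N\theta\sigma^2}{\sigma_1^2}\Bigr).
\]
Since $n_1(T)\le R(T)/\Delta_1$, Lemma~\ref{lem:cut} gives
\begin{equation}\label{eq:pair}
\sum_Up_\mu(U)\max_{W\text{ possible for }\nu}c(U\cup W)\le\lambda_\theta\,r,
\qquad\lambda_\theta=\frac{1+2N\theta\sigma^2/\sigma_1^2}{(1-\theta)^2}.
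\end{equation}
Note that $\lambda_\theta\to1$ as $\theta\to0$.

\emph{Neutral protocols.} Color each pair $u<v$ by the collection of sets that are possible for $\mu^{uv}$. There are finitely many colors. By Ramsey's theorem, any finite coloring of the pairs of positive integers has a monochromatic triangle, say $u<v<w$. Then $\mu^{uv}$ and $\mu^{vw}$ have the same possible sets. By neutrality, $\mu^{wv}$ has these possible sets too, since it is $\mu^{vw}$ with two means exchanged. For this triple we may take $W=U$ in \eqref{eq:pair}, which gives
\begin{equation}\label{eq:neutral}
\sum_Up_\mu(U)\,c(U)\le\lambda_\theta\,r .
\end{equation}

If $r=1$, then \eqref{eq:neutral} shows that the sets with $c(U)\ge2$ have total mass at most $\lambda_\theta-1$. Every other set has size at least $\gw$. By \eqref{eq:size}, $\beta\ge(2-\lambda_\theta)\gw$. Letting $\theta\to0$ proves $L^*_{\neu}\ge\gw$.

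Under the budget of Theorem~\ref{thm:tradeoff}, the sets with $|U|\le b$ have total mass at least $1-\delta$. So \eqref{eq:neutral} gives $(1-\delta)\kappa(b)\le\lambda_\theta r$, and we again let $\theta\to0$.

\emph{Unrestricted protocols.} We use \eqref{eq:pair} with $(u,v,w)=(1,2,3)$. Under the budget of Theorem~\ref{thm:tradeoff}, some $W$ with $|W|\le b$ is possible for $\nu$, because $\delta<1$. The sets with $|U|\le b$ have $p_\mu$-mass at least $1-\delta$, and each has $c(U\cup W)\ge\kappa(2b)$. Hence $(1-\delta)\kappa(2b)\le\lambda_\theta r$. Letting $\theta\to0$ completes the proof of Theorem~\ref{thm:tradeoff}.

Now let $r=1$, put $h=\lceil\gw/2\rceil$, and suppose that $\beta<h$. By \eqref{eq:size} and Markov's inequality, the sets of size at most $h-1$ have mass at least $1-\beta/h>0$ under both $p_\mu$ and $p_\nu$. Two such sets satisfy $|U\cup W|\le2h-2<\gw$, and so $c(U\cup W)\ge2$. Then \eqref{eq:pair} gives
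\[
1+(1-\beta/h)\le\lambda_\theta ,
\]
which is false for small $\theta$. Therefore $L^*\ge\lceil\gw/2\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}(c)]
Let $r=1$. With $y_u$ as above, use the family $\nu^a=(y_1,\dots,y_a,-1,\dots,-1)$ for $a=1,\dots,N$. For $a<a'$, the pair $(\nu^a,\nu^{a'})$ satisfies the hypotheses of Lemma~\ref{lem:cut}. The two instances differ in $a'-a$ options. Each of these has gap at least $1-\theta$ under $\nu^a$, and its mean changes by at most $1$. Since \eqref{eq:LR} holds with equality, the left side in Lemma~\ref{lem:cut} is at most $(a'-a)/(1-\theta)^2$. Drawing independent sets $U_a\sim p_{\nu^a}$, we obtain
\[
\E\,c(U_a\cup U_{a'})\le\frac{a'-a}{(1-\theta)^2}.
\]

In a tree, $c(U)-1$ is the number of edges with no endpoint in $U$. So $\gw$ is the size of a smallest vertex cover. By K\H{o}nig's theorem, the tree has a matching $M$ with $\gw$ edges. For $e\in M$, let $z_e$ be the number of indices $a$ such that $e$ has no endpoint in $U_a$. Each $U_a$ misses at least $\gw-|U_a|$ edges of $M$. Using $z_e\le1+\binom{z_e}{2}$,
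\[
\sum_{a=1}^N\bigl(\gw-|U_a|\bigr)\le\sum_{e\in M}z_e\le\gw+\sum_{a<a'}\bigl(c(U_a\cup U_{a'})-1\bigr).
\]
Take expectations, apply \eqref{eq:size}, and let $\theta\to0$. This gives
\[
N(\gw-\beta)\le\gw+\sum_{a<a'}(a'-a-1)=\gw+\binom N3 .
\]
Dividing by $N$ and rearranging proves the claim.
\end{proof}

\end{document}
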